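\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\DC}{\mathbf{DC}}\newcommand{\EC}{\mathbf{EC}}
\newcommand{\DR}{\mathbf{DR}}\newcommand{\PO}{\mathbf{PO}}
\newcommand{\EQ}{\mathbf{EQ}}\newcommand{\PP}{\mathbf{PP}}
\newcommand{\TPP}{\mathbf{TPP}}\newcommand{\NTPP}{\mathbf{NTPP}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\fO}{\mathsf{O}}\newcommand{\fC}{\mathsf{C}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\dm}{\diamond}
\newcommand{\up}{{\uparrow}}\newcommand{\dn}{{\downarrow}}\newcommand{\Up}{{\Uparrow}}

\title{On the Cost of Finding Redundant Topological Constraints}
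\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RCC5 and RCC8 are the standard calculi for part-whole and topological constraints. Li, Long, Liu, Duckham and Both showed that a network on $n$ variables over a tractable subalgebra of either calculus can be freed of redundant constraints in $O(n^5)$ time. They obtained $O(n^3)$ when the subalgebra is distributive and the network is all-different, that is, forces no two variables to be equal. We ask how far these bounds can be improved.

To each tractable subalgebra containing the basic relations we assign an explicit exponent $e\in\{3,4,5\}$. For all-different networks, we show that all redundant constraints and a prime subnetwork can be found in $O(n^e)$ time, and that deciding whether any constraint is redundant is at least as hard as detecting an $e$-clique in an $n$-vertex graph. Hence $e$ is optimal for combinatorial algorithms under the combinatorial clique hypothesis. For algorithms given by propagation rules no hypothesis is needed: the least number of propositional Horn rules solving the decision problem is $n^e$ up to polylogarithmic factors. All four maximal tractable subalgebras containing the basic relations have exponent five. In RCC5, the exponent is three exactly for the distributive subalgebras.
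\end{abstract}

\section{Introduction}

In qualitative spatial reasoning, knowledge about regions is recorded as a network of binary constraints, most often in the calculi RCC5 and RCC8 \cite{RCC92}. A constraint is \emph{redundant} if it follows from the others. A \emph{prime subnetwork} is an equivalent subset of the network in which no constraint is redundant.

Li et al.\ \cite{Li15} gave two algorithms for finding prime subnetworks. The first works over every tractable subalgebra. It runs the cubic path-consistency algorithm afresh for each constraint and takes $O(n^5)$ time. The second runs path-consistency only once and takes $O(n^3)$ time. It requires a distributive subalgebra and an \emph{all-different} network, one that forces no two variables to be equal.

In this paper we classify all tractable subalgebras of RCC5 and RCC8 that contain the basic relations. What matters most is whether the subalgebra contains a \emph{switch}. A typical switch is $\{\DR,\PP\}$, which says that if $x$ overlaps $y$ then $x$ is a proper part of $y$. We give a subalgebra the exponent $e=5$ if it contains a switch. We give it $e=4$ if it has no switch, contains the part-of relation, and is not distributive. In all other cases $e=3$. For all-different networks we prove the following (Theorems~\ref{thm:time} and~\ref{thm:rules}).
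\begin{itemize}
\item All redundant constraints, and a prime subnetwork, can be found in $O(n^e)$ time.
\item Detecting an $e$-clique in an $n$-vertex graph reduces to deciding whether a network on $O(n)$ variables has a redundant constraint.
\item Every system of propagation rules for this decision problem has $\Omega(n^e/\log^{2e-2}n)$ rules, and $O(n^e\log n)$ rules suffice.
\end{itemize}
The four maximal tractable subalgebras $\mathcal H_5$, $\widehat{\mathcal H}_8$, $\mathcal C_8$ and $\mathcal Q_8$ all contain switches. Over each of them, no propagation method improves on the $O(n^5)$ algorithm by a polynomial factor.

\subsection{Motivation}

The $O(n^5)$ algorithm solves up to $\Theta(n^2)$ consistency problems, each of which differs from the input in one label. One would expect them to share most of their work, as they do in the distributive case. Switches prevent this. A single hypothetical overlap can turn on many switches, and so select an induced subgraph of a graph stored in the network. Refuting the hypothesis then amounts to finding a triangle in that subgraph, and each of the $\Theta(n^2)$ hypotheses selects its own subgraph. Without switches, all the containments created by a hypothesis pass through one place, and they can be processed together.

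\medskip
Section~2 fixes notation and defines the exponent. Section~3 constructs the hard networks, and Section~4 gives the matching algorithms. Section~5 proves the unconditional bounds. Section~6 discusses related works and Section~7 concludes.

\section{RCC5 and RCC8 Constraint Languages}

\subsection{Relations and Networks}

A region is a nonempty regular closed subset of a Euclidean space. The basic RCC8 relations are $\DC$ (disconnected), $\EC$ (externally connected), $\PO$ (partially overlapping), $\EQ$ (equal), $\TPP$ and $\NTPP$ (tangential and non-tangential proper part), and the converses of the last two. A relation is identified with a set of basic relations. Put
\[
\DR=\{\DC,\EC\},\qquad \PP=\{\TPP,\NTPP\},\qquad \bP=\PP\cup\{\EQ\},\qquad \bO=\DR^c,
\]
where $^c$ denotes complement. The basic RCC5 relations are $\DR,\PO,\PP,\PP^{-1},\EQ$, so every RCC5 network is also an RCC8 network.

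Weak composition $\dm$ is associative and obeys the cycle law: $R\dm S$ meets $T$ iff $R^{-1}\dm T$ meets $S$ iff $T\dm S^{-1}$ meets $R$. The next lemma is read off the composition table (see \cite{RCC92,Li15}).

\begin{lemma}\label{lem:table}
Let $R,S$ be nonempty RCC8 relations and $\alpha,\beta$ basic ones.
\begin{enumerate}
\item If $\PO\in R\cup S$ then $\PO\in R\dm S$. Also $\PO\in\alpha\dm\beta$ if $(\alpha,\beta)$ lies in $\DR\times\DR$, $\DR\times\PP$, $\PP^{-1}\times\DR$, $\PP\times\PP^{-1}$ or $\PP^{-1}\times\PP$.
\item $R\dm S\subseteq\bP$ iff $R,S\subseteq\bP$. If moreover $R$ or $S$ is contained in $\PP$, so is $R\dm S$.
\item $R\dm S\subseteq\DR$ iff either $R\subseteq\bP$ and $S\subseteq\DR$, or $R\subseteq\DR$ and $S\subseteq\bP^{-1}$.
\item If $\DC\notin R\dm S$ then $R\subseteq\bP^{-1}$ or $S\subseteq\bP$.
\item $\NTPP\in\alpha\dm\beta$ if $\alpha\in\PP\cup\{\PO\}$ and $\beta\in\PP$.
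\end{enumerate}
\end{lemma}

A network $\Gamma$ on a set $V$ of $n$ variables has labels $R_{uv}=R_{vu}^{-1}$, with $R_{uu}=\{\EQ\}$. Its \emph{constraints} are the non-universal labels between distinct variables, a constraint being identified with its converse. The network is \emph{reducible} if it has a redundant constraint. It is \emph{all-different} if it is consistent and entails $(u\,\EQ\,v)$ for no $u\ne v$.

For a pair $(a,b)$ fixed by the context, $\Gamma^\gamma$ denotes $\Gamma$ with $R_{ab}$ replaced by the basic relation $\gamma$. Thus $(aR_{ab}b)$ is redundant iff $\Gamma^\gamma$ is inconsistent for all $\gamma\notin R_{ab}$. A prime subnetwork is obtained by visiting the constraints once each and deleting those that are redundant when visited.

A network is \emph{path-consistent} if $\varnothing\ne R_{uv}\subseteq R_{uw}\dm R_{wv}$ for all $u,v,w$. The \emph{a-closure} $\Delta$ of a consistent network is its largest path-consistent refinement. It is equivalent to the network and computable in $O(n^3)$ time. We write $\Delta_{uv}$ for its labels and put
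\[
Q_{ab}=\bigcap_{w\neq a,b}\Delta_{aw}\dm\Delta_{wb}.
\]
Replacing the single label $\Delta_{ab}$ by $Q_{ab}\supseteq\Delta_{ab}$ preserves path-consistency. By maximality of $\Delta$, we have $Q_{ab}=\Delta_{ab}$ iff $Q_{ab}\subseteq R_{ab}$.

\subsection{Frames}

We describe solutions by the facts that hold in them.

\begin{definition}
A \emph{frame} on $V$ consists of binary relations $\le,\ll,\fO,\fC$ such that
\begin{itemize}
\item[(F1)] $\le$ is a preorder, $\ll$ is an irreflexive subset of $\le$, and $u'\le u\ll v\le v'$ implies $u'\ll v'$;
\item[(F2)] $\fO\subseteq\fC$, and both are reflexive, symmetric, and upward closed under $\le$ in each argument;
\item[(F3)] $\fC(u,v)$ and $v\ll w$ imply $\fO(u,w)$.
\end{itemize}
\end{definition}

We write $u<v$ if $u\le v\not\le u$, and put $\up u=\{v:u\le v\}$, $\dn u=\{v:v\le u\}$ and $\Up u=\{v:u\ll v\}$.

\begin{lemma}\label{lem:frame}
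The frames on a finite set $V$ are exactly the structures induced by assignments of regions to $V$, with $\le,\ll,\fO,\fC$ read as $\bP,\NTPP,\bO,\DC^c$.
\end{lemma}
\begin{proof}
Regions satisfy (F1)--(F3) by the composition table. For the converse it suffices to realise a frame on the real line, because consistency of a complete basic network is equivalent to path-consistency \cite{Nebel95}.

Let $h(z)=|\dn z|$. A \emph{window} $(A,A')$ gives each $z\in A$ the interval $[-h(z),0]$ and each $z\in A'$ the interval $[0,h(z)]$. Place the following windows far apart on the line:
\begin{itemize}
\item $(\up u,\Up u)$ for each $u$;
\item $(\up u\cup\up v,\ \up u\cup\up v)$ whenever $\fO(u,v)$;
\item $(\up u\cup\Up v,\ \up v\cup\Up u)$ whenever $\fC(u,v)$.
\end{itemize}
Assign to each variable the union of its intervals.

In every window $A$ and $A'$ are upward closed. If $z\in A\cup A'$ and $z\ll z'$, then $z'\in A\cap A'$ and $h(z)<h(z')$. So $\le$ gives containment and $\ll$ gives containment in the interior. The first kind of window excludes all other such containments. By (F2) and (F3), variables in one window are $\fC$-related, and variables on the same side of it are $\fO$-related. The last two kinds of window realise every pair of $\fO$ and $\fC$.
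\end{proof}

We therefore treat frames as solutions. To build one, take a directed graph on $V$ with some arcs \emph{marked}, no marked arc lying on a cycle. Take also a set of unordered pairs called \emph{seeds}, each an \emph{overlap seed} or a \emph{contact seed}. Every $\{u,u\}$ counts as an overlap seed.

Let $\le$ be reachability, and let $\ll$ be reachability through a marked arc. Let $\fC(u,v)$ hold if some seed $\{s,t\}$ has $s\le u$ and $t\le v$. Let $\fO(u,v)$ hold if some such seed is an overlap seed or has $s\ll u$ or $t\ll v$. Conditions (F1)--(F3) are immediate. We call this the \emph{generated} frame.

\subsection{The Exponent of a Subalgebra}

Throughout, a \emph{subalgebra} of RCC5 or RCC8 contains the basic relations of that calculus and is closed under converse, intersection and $\dm$. Every subalgebra contains $\PP$, $\DR$, $\bO$, $\bP^c$ and $\DR\cup\{\PO\}$ \cite[Appendix]{Li15}. It is \emph{distributive} if $\dm$ distributes over nonempty intersections in it.

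A subalgebra is \emph{tractable} if it lies in $\mathcal H_5$ (for RCC5) or in one of $\widehat{\mathcal H}_8,\mathcal C_8,\mathcal Q_8$ (for RCC8). Over these, enforcing path-consistency decides consistency, and over all other subalgebras consistency is NP-hard \cite{JD97,RN99,Renz99}. In a tractable subalgebra, every relation meeting both $\PP$ and $\PP^{-1}$ contains $\PO$.

\begin{proposition}[from \cite{Li15}]\label{prop:li}
Over a tractable subalgebra, all redundant constraints and a prime subnetwork can be found in $O(n^5)$ time. In an all-different network over a distributive subalgebra, $(aR_{ab}b)$ is redundant iff $Q_{ab}=\Delta_{ab}$, and deleting all redundant constraints gives the unique prime subnetwork.
\end{proposition}

\begin{definition}
A relation $R$ is a \emph{switch} if
\begin{itemize}
\item[(A)] $\PO\notin R$ and $R$ meets both $\DR$ and $\bO$, or
\item[(B)] $R$ or $R^{-1}$ equals $\{\NTPP,\EQ\}$.
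\end{itemize}
The \emph{exponent} of a tractable subalgebra $\cS$ is
\[
e(\cS)=\begin{cases}
5&\text{if $\cS$ contains a switch,}\\
4&\text{if $\cS$ contains no switch, $\bP\in\cS$, and $\cS$ is not distributive,}\\
3&\text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{example}
The switch $\DR\cup\PP$ lies in $\mathcal H_5$, and the switch $\{\DC,\TPP\}$ lies in $\widehat{\mathcal H}_8$, $\mathcal C_8$ and $\mathcal Q_8$. So all four have exponent 5.

The relations of $\mathcal H_5$ that are not switches form the union of its two maximal distributive subalgebras $\mathcal D^5_{14}$ and $\mathcal D^5_{20}$, listed in \cite[Appendix]{Li15}. This union is a subalgebra of exponent 4. Removing $\bP$ and $\bP^{-1}$ from it leaves $\mathcal D^5_{20}$. Hence a tractable subalgebra of RCC5 has exponent 3 iff it is distributive.
\end{example}

\section{Networks That Encode Cliques}

In this section we reduce $e(\cS)$-clique detection to reducibility over $\cS$. Let $G$ be a $k$-partite graph with parts $G_1,\dots,G_k$ of size $n$. Detecting a $k$-clique in an arbitrary graph reduces to this case by taking $k$ copies of the vertex set. The letters $a,b,x,y,z$ denote vertices of $G_1,\dots,G_5$ respectively, and $v$ denotes a vertex outside $G_1\cup G_2$.

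\begin{definition}
A \emph{$k$-clique encoding} over $\cS$ assigns to each $G$ an all-different network $\Gamma_G$ over $\cS$ on $O(n)$ variables, such that $\Gamma_G$ is reducible iff $G$ has a $k$-clique. The network must consist of $O(n)$ constraints independent of $G$, together with one constraint for each edge of $G$, determined by that edge alone.
\end{definition}

\subsection{Triangles and Four-Cliques}

\begin{proposition}\label{prop:3}
Every subalgebra has a 3-clique encoding.
\end{proposition}
\begin{proof}
Direct each edge from the lower-numbered part to the higher and label it $\PP$. The frame generated by these arcs is a solution with no equal variables. The long side of a triangle is redundant. If there is no triangle, each arc is the only path between its ends, so the frame generated by the other arcs violates its constraint and no other.
\end{proof}

\begin{lemma}\label{lem:types}
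If $e(\cS)=4$, then $\cS$ has a relation $R$ containing $\PO$ such that either
\[
\text{(I)}\ \ \TPP,\TPP^{-1}\in R\text{ and }\EQ\notin R,\qquad\text{or}\qquad
\text{(II)}\ \ R\cap\bP=\{\EQ\}.
\]
\end{lemma}
\begin{proof}
Suppose not, and let $\PO\in R\in\cS$. If $\DC\in R$ and $\EC\notin R$, then $R\dm\EC=\EQ^c$. If $\NTPP\in R$ and $\TPP\notin R$, then $R\dm\TPP^{-1}=\EQ^c$. Neither case can arise in RCC5, and in RCC8 both give a relation of type (I). Applying this also to $R^{-1}$, we get
\[
\DC\in R\Rightarrow\EC\in R,\qquad \NTPP^{\pm1}\in R\Rightarrow\TPP^{\pm1}\in R .
\]
The absence of types (I) and (II) now shows that $\EQ\in R$ iff $\TPP,\TPP^{-1}\in R$.

There are 27 relations containing $\PO$ with these properties. A nonempty member of $\cS$ without $\PO$ is one of the 14 subsets of $\DR$, $\bP$ or $\bP^{-1}$ that are not switches. These 41 relations form the distributive subalgebra $\mathcal D^8_{41}$, and the RCC5 relations among them form $\mathcal D^5_{14}$ \cite[Appendix]{Li15}. So $\cS$ is distributive, a contradiction.
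\end{proof}

\begin{proposition}\label{prop:4}
If $e(\cS)=4$, then $\cS$ has a 4-clique encoding.
\end{proposition}
\begin{proof}
Take $R$ from Lemma~\ref{lem:types}. The variables are the vertices of $G_1\cup G_2$, and $l_v,r_v$ for each $v$. In type (I), $l_v$ and $r_v$ are the same variable $v$. In type (II) they are distinct, and we impose $(l_vRr_v)$. The edges give the following constraints.
\[
\begin{array}{c|c|c|c|c}
ab&av&bv&xy,\text{ type (I)}&xy,\text{ type (II)}\\\hline
b\,\bP^c\,a&a\,\bP\,r_v&l_v\,\bP\,b&x\,R\,y&r_x\,\bP^c\,l_y
\end{array}
\]
Let $a,b,x,y$ be a clique, and suppose that $b\subseteq a$ in a solution of the constraints other than $(b\,\bP^ca)$. For $v=x,y$ we get $l_v\subseteq b\subseteq a\subseteq r_v$, and hence $l_v=r_v=a$. This violates the constraint of $xy$. So $(b\,\bP^ca)$ is redundant.

For the other direction, note that a preorder becomes a frame if $\ll$ is empty and $\fO=\fC=V^2$. Only $\EQ$, $\TPP^{\pm1}$ and $\PO$ then occur. The preorder generated by the arcs $a\to r_v$ and $l_v\to b$ of the $\bP$-constraints is antisymmetric and satisfies $\Gamma_G$. So $\Gamma_G$ is all-different. Each of the following changes violates the named constraint and no other:
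\begin{itemize}
\item for a $\bP$-constraint, delete its arc;
\item for $(xRy)$, add $x\to y$ and $y\to x$;
\item for $(l_vRr_v)$, add $l_v\to r_v$;
\item for $(r_x\bP^cl_y)$, add $r_x\to l_y$.
\end{itemize}

Finally, let $ab$ be an edge in no 4-clique. The set $F$ of common neighbours of $a$ and $b$ is independent. Add arcs to make $\{a,b\}\cup\{l_v,r_v:v\in F\}$ strongly connected. The other vertices of $G_1$ remain sources, and those of $G_2$ remain sinks. So $(b\,\bP^ca)$ is the only violated constraint between $G_1$ and $G_2$.

A nonempty walk from $l_v$ to $r_v$ with $v\notin F$ would have to start with $l_v\to b$ and end with $a\to r_v$, which is impossible. In type (I), therefore, $x$ and $y$ are equivalent only if both lie in $F$. In type (II), $l_v$ and $r_v$ are equivalent if $v\in F$, and otherwise they are an incomparable source and sink. In particular $r_x\le l_y$ only if $x,y\in F$. In both types all remaining constraints hold.
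\end{proof}

\subsection{Five-Cliques}

We now give each $v\in G_3\cup G_4\cup G_5$ a gate with an input $i_v$ and an output $o_v$. Violating the constraint of the edge $ab$ will force $i_v\subseteq o_v$ exactly for the common neighbours of $a$ and $b$. The edges among the last three parts give the constraints
\begin{equation}\label{eq:triangle}
xy:\ o_x\,\PP\,i_y,\qquad yz:\ o_y\,\PP\,i_z,\qquad xz:\ i_x\,(\DR\cup\{\PO\})\,o_z .
\end{equation}
If $x,y,z$ is a triangle and $i_v\subseteq o_v$ for $v=x,y,z$, then $i_x\subseteq o_z$, which contradicts \eqref{eq:triangle}.

In the first construction each gate uses two switches. This keeps regions that pass through one gate from turning on the next.

\begin{proposition}\label{prop:5A}
A tractable subalgebra with a switch of kind (A) has a 5-clique encoding.
\end{proposition}
\begin{proof}
After taking the converse if necessary, the switch $R$ lies in $\DR\cup\bP$. So if $(sRt)$ holds and $s$ overlaps $t$, then $s\subseteq t$. Fix basic RCC8 relations $\delta\in R\cap\DR$ and $\rho\in R\cap\bP$.

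The variables are the vertices of $G_1\cup G_2$, and $p_v,q_v,i_v,o_v$ for each $v$. For each $v$ impose
\[
p_v\,R\,q_v,\qquad q_v\,\PP\,i_v,\qquad p_v\,\bO\,o_v,\qquad i_v\,R\,o_v .
\]
The edges give \eqref{eq:triangle} and
\[
ab:\ a\,\DR\,b,\qquad av:\ a\,\PP\,p_v,\qquad bv:\ b\,\PP\,q_v .
\]
Suppose $a$ overlaps $b$ and $v$ is adjacent to both. Then $p_v$ overlaps $q_v$, so $p_v\subseteq q_v\subseteq i_v$. Hence $i_v$ overlaps $o_v$, and $i_v\subseteq o_v$. Therefore $(a\,\DR\,b)$ is redundant whenever $ab$ lies in a 5-clique.

For $F\subseteq G_3\cup G_4\cup G_5$, let $\Phi_F$ consist of the following generators:
\begin{itemize}
\item an unmarked arc for each $\PP$-constraint, and the overlap seeds $\{p_v,o_v\}$;
\item for $v\in F$ and each of its \emph{switch pairs} $(s,t)\in\{(p_v,q_v),(i_v,o_v)\}$, an arc $s\to t$, which is marked if $\rho=\NTPP$ and is accompanied by $t\to s$ if $\rho=\EQ$;
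\item for $v\notin F$, a contact seed on each of its switch pairs if $\delta=\EC$.
\end{itemize}
Give level 0 to $G_1\cup G_2$, level 1 to all $p_v,q_v$, and level $j$ to $i_v,o_v$ when $v\in G_j$. The $\PP$-arcs raise the level and the switch arcs preserve it. So no marked arc is on a cycle.

Let $ab$ be an edge in no 5-clique, and let $F$ be the set of common neighbours of $a$ and $b$. We claim that the frame generated by $\Phi_F$ and the overlap seed $\{a,b\}$ violates only $(a\,\DR\,b)$.
\begin{enumerate}
\item The $\bO$-constraints hold by their seeds. By levels, the $\PP$-constraints hold, and the switch pairs of each $v\in F$ receive $\rho$.
\item Let $v\notin F$, and let $(s,t)$ be one of its switch pairs. To see that it receives $\delta$, we check that no seed other than $\{s,t\}$ joins $\dn s$ to $\dn t$. The set $\dn p_v$ consists of $p_v$ and the neighbours of $v$ in $G_1$. The set $\dn q_v$ consists of $q_v$ and the neighbours of $v$ in $G_2$. These sets are disjoint, and $\{a,b\}$ does not join them because $v\notin F$. Next, $\dn o_v=\{o_v\}$, and the other seeds at $o_v$ are $\{o_v,o_v\}$ and $\{p_v,o_v\}$. But $o_v\not\le i_v$ by levels, and $p_v$ is a sink.
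\item The vertices of $G_1\cup G_2$ are sources, so the other $\DR$-constraints hold.
\item For an edge $xz$, we have $o_z\not\le i_x$ by levels. A path from $i_x$ to $o_z$ has the form $i_x,o_x,i_y,o_y,i_z,o_z$. It would require $x,y,z\in F$ and edges $xy,yz$, giving a 5-clique through $ab$.
\end{enumerate}
This proves the claim. For every $G$, the same checks show that $\Phi_\varnothing$ without an extra seed generates an antisymmetric solution. So $\Gamma_G$ is all-different.

It remains to show that only constraints $(a\,\DR\,b)$ can be redundant. Start from $\Phi_\varnothing$, where no arc is marked, all $p_v,i_v$ are sinks, and all $o_v$ are sources.
\begin{itemize}
\item For a $\PP$- or $\bO$-constraint, delete its generator. No other path or seed replaces it.
\item For a switch constraint, put an overlap seed on its pair, which then receives $\PO\notin R$.
\item For the constraint of an edge $xz$, add the arc $o_z\to i_x$.
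\end{itemize}
A deletion leaves the checks of the other constraints valid. After an addition, every new fact involves the sink concerned ($p_v$, $i_v$ or $i_x$), and no other constrained pair at that sink changes. So exactly one constraint is violated in each case.
\end{proof}

\begin{proposition}\label{prop:5B}
A subalgebra containing $\{\NTPP,\EQ\}$ has a 5-clique encoding.
\end{proposition}
\begin{proof}
Use the vertices of $G_1\cup G_2$ and the variables $q_v,i_v,o_v$. For each $v$ impose $(o_v\{\NTPP,\EQ\}i_v)$ and $(i_v\,\DR\,q_v)$. The edges give \eqref{eq:triangle} and
\[
ab:\ a\,\DC\,b,\qquad av:\ a\,\PP\,o_v,\qquad bv:\ b\,\PP\,q_v .
\]
If $a$ is connected to $b$ and $v$ is adjacent to both, then $o_v$ is connected to $q_v$. By (F3), $(o_v\,\NTPP\,i_v)$ would make $i_v$ overlap $q_v$. Hence $i_v=o_v$. As before, $(a\,\DC\,b)$ is redundant if $ab$ lies in a 5-clique.

Let $\Phi_F$ have an unmarked arc for each $\PP$-constraint, unmarked arcs in both directions between $o_v$ and $i_v$ for $v\in F$, and a marked arc $o_v\to i_v$ for $v\notin F$. Every marked arc ends at a sink.

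Let $ab$ lie in no 5-clique, let $F$ be the set of common neighbours, and add the \emph{contact} seed $\{a,b\}$ to $\Phi_F$. With the same levels as before, the $\PP$-constraints and switch constraints hold. Checks 3 and 4 of the previous proof apply to the other $\DC$-constraints and to the edges $xz$.

Suppose $\fO(i_v,q_v)$. The only seed that can join $\dn i_v$ to $\dn q_v$ is $\{a,b\}$, and $b\not\ll q_v$. So $b\le q_v$ and $a\ll i_v$. Since marked arcs end at sinks, $v\notin F$ and $a\le o_v$. For $v\notin F$, the only arcs into $o_v$ come from $G_1$. Thus $v$ is adjacent to both $a$ and $b$, contradicting $v\notin F$. So only $(a\,\DC\,b)$ is violated.

For every $G$, the generators $\Phi_\varnothing$ give an antisymmetric solution in which all $i_v,q_v$ are sinks. To violate just one $\PP$-constraint or switch constraint, delete its arc. To violate just $(i_v\,\DR\,q_v)$, put an overlap seed on this pair. To violate just the constraint of $xz$, add $o_z\to i_x$.
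\end{proof}

\section{Networks over a Subalgebra without Switches}

In this section we match the reductions by algorithms. Section~4.1 gives a consistency criterion. Section~4.2 applies it to subalgebras containing $\bP$, and Section~4.3 to the remaining ones. Running times refer to a random access machine with words of $O(\log n)$ bits.

\subsection{A Consistency Criterion}

Call a nonempty relation \emph{plain} if it contains $\PO$ or lies in one of $\DR,\bP,\bP^{-1}$. A tractable subalgebra without switches has only plain nonempty relations. An \emph{arc} of a network is a pair $(u,v)$ with $u\ne v$ and $R_{uv}\subseteq\bP$.

Let $\le$ be a preorder on $V$ and $\Pi$ its 0--1 matrix. Let $D_0,K_0,B_0$ be the 0--1 matrices of the conditions $R_{uv}\subseteq\DR$, $\DC\notin R_{uv}$ and $\NTPP\notin R_{uv}$, diagonal included. Define
\begin{equation}\label{eq:matrices}
D=\Pi D_0\Pi^{\top},\qquad K=\Pi^{\top}K_0\Pi,\qquad B=\Pi^{\top}B_0\Pi^{\top}+KD .
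\end{equation}
We write $D(u,v)$ when the entry is positive, and likewise for $K$ and $B$. By (F1)--(F3), every solution whose part-of relation contains $\le$ has
\begin{equation}\label{eq:sound}
D(u,v)\Rightarrow\neg\fO(u,v),\qquad K(u,v)\Rightarrow\fC(u,v),\qquad B(u,v)\Rightarrow u\not\ll v .
\end{equation}

\begin{lemma}\label{lem:criterion}
Let $\Gamma$ have plain labels, and let $\le$ be a preorder containing its arcs. Suppose that for all $u,v$:
\begin{itemize}
\item[(a)] if $u\le v\le u$, then $\EQ\in R_{uv}$;
\item[(b)] if $u<v$ and $B(u,v)$, then $\TPP\in R_{uv}$;
\item[(c)] if $D(u,v)$ and $K(u,v)$, then $\EC\in R_{uv}$.
\end{itemize}
Then $\Gamma$ has a solution whose part-of relation is exactly $\le$.
\end{lemma}
\begin{proof}
Put $u\ll v$ iff $u\le v$ and not $B(u,v)$. Let $\fO$ be the complement of $D$, and let $\fC=K\cup\fO$.

The relation $D$ is symmetric and downward closed, and $K$ is symmetric, reflexive and upward closed. If $u'\le u$, $v\le v'$ and $B(u',v')$, then $B(u,v)$. Since $B$ is reflexive, (F1) follows. Condition (c) with $u=v$ shows that $\fO$ is reflexive, so (F2) holds. For (F3), let $\fC(w,u)$ and $u\ll v$. If $\fO(w,u)$, then $\fO(w,v)$ by upward closure. If $K(w,u)$, then $D(w,v)$ would give $B(u,v)$, so again $\fO(w,v)$.

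This frame satisfies $\Gamma$. Equivalent pairs are covered by (a). A pair $u<v$ receives $\TPP$ if $B(u,v)$, which is allowed by (b). Otherwise it receives $\NTPP$, which is allowed because $B_0(u,v)$ fails.

An incomparable pair in $D$ receives $\EC$ if $K(u,v)$, which is allowed by (c). Otherwise it receives $\DC$, which is allowed because $K_0(u,v)$ fails. Any other incomparable pair receives $\PO$. Its label lies in none of $\DR,\bP,\bP^{-1}$, and so contains $\PO$.
\end{proof}

\subsection{A Quartic Time Algorithm}

Let $\cS$ be tractable, contain $\bP$, and contain no switch. Since $\cS$ is closed under intersection, its relations satisfy
\begin{equation}\label{eq:noB}
R\cap\bP\neq\{\NTPP,\EQ\}.
\end{equation}
Basic RCC8 relations are also plain and satisfy \eqref{eq:noB}.

Call a preorder $\le$ \emph{closed} for a network if it contains the arcs, all its pairs are entailed to be in $\bP$, and $v\le u$ holds whenever $u\le v$ and $R_{uv}\cap\bP=\{\EQ\}$. A pair $(u,v)$ is a \emph{conflict} if it violates (a) or (c), or if $u\le v$, $B(u,v)$ and $\TPP,\EQ\notin R_{uv}$.

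\begin{lemma}\label{lem:conflict}
Let $\Gamma$ have plain labels satisfying \eqref{eq:noB}, and let $\le$ be closed for $\Gamma$. If there is a conflict, then $\Gamma$ is inconsistent. Otherwise $\Gamma$ has a solution with part-of relation $\le$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:sound}. For the second, only (b) needs checking. Suppose $u<v$, $B(u,v)$ and $\TPP\notin R_{uv}$. As there is no conflict, $\EQ\in R_{uv}$. Then $R_{uv}\cap\bP=\{\EQ\}$ by \eqref{eq:noB}, so $v\le u$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:quartic}
For an all-different network $\Gamma$ over such an $\cS$, all redundant constraints and a prime subnetwork can be found in $O(n^4)$ time.
\end{proposition}
\begin{proof}
Let $\le$ be the preorder generated by the arcs of $\Gamma$. Since $\Gamma$ is all-different, $\le$ is antisymmetric and no pair $u<v$ has $R_{uv}\cap\bP=\{\EQ\}$. So $\le$ is closed. The same holds for every subnetwork, with its own arcs. In $O(n^3)$ time we compute $\le$ and the integer matrices \eqref{eq:matrices}, storing all intermediate products. We show how to test a constraint $c=(aRb)$ in $O(n^2)$ time.

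\emph{Step 1: removing $c$.} Suppose $c$ is an arc, say from $a$ to $b$, and no $w\ne a,b$ has $a\le w\le b$. By Lemma~\ref{lem:conflict}, $\Gamma\setminus\{c\}$ has a solution in which $a$ is not part of $b$. So $c$ is not redundant. In every other case the arcs of $\Gamma\setminus\{c\}$ still generate $\le$. We then test $\Gamma^\gamma$ for each basic RCC8 relation $\gamma\notin R$.

\emph{Step 2: finding a closed preorder for $\Gamma^\gamma$.} If $\gamma\notin\bP\cup\bP^{-1}$, then $\le$ is closed. Otherwise assume by symmetry that $\gamma\in\bP$. Start with
\[
(L,U)=(\dn a,\up b)\ \text{ if }\gamma\in\PP,\qquad
(L,U)=(\dn a\cup\dn b,\ \up a\cup\up b)\ \text{ if }\gamma=\EQ .
\]
Whenever a pair $(u,v)\in L\times U$ has a label in $\Gamma^\gamma$ whose intersection with $\bP$ is $\{\EQ\}$, add $\dn v$ to $L$ and $\up u$ to $U$.

Throughout, $\Gamma^\gamma$ entails that every member of $L$ is part of every member of $U$. This holds initially, and each step preserves it because $u=v$ is then entailed. As $L$ is downward closed and $U$ is upward closed, ${\le}\cup(L\times U)$ is a preorder. When the process stops, it is closed for $\Gamma^\gamma$. We inspect each pair once, when it enters $L\times U$, and add each $\dn v$ and each $\up u$ at most once. This takes $O(n^2)$ time.

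\emph{Step 3: looking for a conflict.} Let $\lambda,\mu$ be the indicator vectors of $L,U$, or zero if $\le$ was already closed. The positive entries of $\Pi+\lambda\mu^\top$ form the new preorder. Only positivity matters, so we may use this matrix in \eqref{eq:matrices}. Each of $D_0,K_0,B_0$ changes in at most two entries. Thus every argument of \eqref{eq:matrices} changes by a sum of boundedly many rank-one matrices. The identity
\begin{equation}\label{eq:rank}
(X+pq^\top)(Y+rs^\top)=XY+p(q^\top Y)+(Xr)s^\top+(q^\top r)\,ps^\top
\end{equation}
shows that the same is true of every stored product, and that the changes can be computed in $O(n^2)$ time. All entries are polynomially bounded. We then scan all pairs and apply Lemma~\ref{lem:conflict}.

This finds all redundant constraints in $O(n^4)$ time. Deleting a redundant constraint keeps the network all-different and, by Step 1, leaves $\le$ unchanged. The stored matrices are updated in $O(n^2)$ time by \eqref{eq:rank}. So one pass of deletions gives a prime subnetwork within the same bound.
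\end{proof}

\subsection{A Cubic Time Algorithm}

Call a relation \emph{strict} if it contains $\PO$ or lies in one of $\DR$, $\PP$, $\PP^{-1}$, $\{\EQ\}$. By Lemma~\ref{lem:table}(1)--(3), the strict relations form a subalgebra of RCC8. Since $\{\TPP,\EQ\}\dm\{\TPP,\EQ\}=\bP$, a tractable subalgebra containing neither a switch nor $\bP$ has only strict relations. We show that the cubic algorithm of \cite{Li15} remains correct for them.

\begin{lemma}\label{lem:feasible}
Let $\Delta$ be a path-consistent network with strict labels, none equal to $\{\EQ\}$ off the diagonal. If $a\ne b$ and $\gamma\in\Delta_{ab}$, then $\Delta^\gamma$ is consistent.
\end{lemma}
\begin{proof}
The \emph{value} of a walk is the weak composition of its labels in $\Delta^\gamma$. A simple cycle has $\EQ$ in its value. For length two this is clear. A longer cycle uses the pair $\{a,b\}$ at most once, so the claim follows from path-consistency of $\Delta$ and the cycle law. Consequently, cutting a cycle out of a walk can only shrink its value, and every closed walk has $\EQ$ in its value.

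By path-consistency, the value of a simple path from $u$ to $v\ne u$ contains one of
\[
\Delta^\gamma_{uv},\qquad X=\Delta_{ua}\dm\gamma\dm\Delta_{bv},\qquad Y=\Delta_{ub}\dm\gamma^{-1}\dm\Delta_{av}.
\]
Here $X$ is used when the path steps from $a$ to $b$, and $Y$ when it steps from $b$ to $a$. In each case the relation used meets $\Delta^\gamma_{uv}$, again by path-consistency and the cycle law.

We apply Lemma~\ref{lem:criterion} to $\Delta^\gamma$ and the preorder generated by its arcs. A closed walk of arcs has $\EQ$ in its value, so all its labels are $\{\EQ\}$. It therefore visits only $a$ and $b$, and $\gamma=\EQ$. This gives (a).

The fact $D(u,v)$ is witnessed by a walk from $u$ to $v$ with value inside $\DR$, so $D$ is irreflexive. Likewise $K(u,v)$, $B(u,v)$ and $u<v$ are witnessed by walks whose values omit $\DC$, omit $\NTPP$, and lie in $\PP$, respectively. Thus the hypothesis of (b) or (c) gives $Z_1,Z_2\in\{\Delta^\gamma_{uv},X,Y\}$ with
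\[
\text{(b)}\ \ Z_1\subseteq\PP,\ \NTPP\notin Z_2;\qquad\quad \text{(c)}\ \ Z_1\subseteq\DR,\ \DC\notin Z_2 .
\]
If $Z_1=Z_2$, or one of them is $\Delta^\gamma_{uv}$, then $Z_1\cap Z_2$ meets $\Delta^\gamma_{uv}$ and the required conclusion follows. Otherwise two simple paths from $u$ to $v$ traverse $\{a,b\}$ in opposite directions, so $u,v,a,b$ are distinct. By symmetry take $Z_1=X$ and $Z_2=Y$. We show that this is impossible. Note that $\Delta_{ub}$ meets $\Delta_{ua}\dm\gamma$, and $\Delta_{av}$ meets $\gamma\dm\Delta_{bv}$.

In case (b), Lemma~\ref{lem:table}(2) and strictness give $\Delta_{ua},\Delta_{bv}\subseteq\PP$ and $\gamma\in\bP$. So there are $\alpha\in\Delta_{ub}\cap\PP$ and $\beta\in\Delta_{av}\cap\PP$. Now $\alpha\dm\gamma^{-1}$ contains $\alpha$ or $\PO$. Hence $\NTPP\in Y$ by Lemma~\ref{lem:table}(5), a contradiction.

In case (c), Lemma~\ref{lem:table}(4) and (2) give $\Delta_{ub}\subseteq\PP^{-1}$ or $\Delta_{av}\subseteq\PP$. Exchanging $u$ with $v$ and $a$ with $b$ if necessary, assume the former. By Lemma~\ref{lem:table}(3), $\Delta_{ua}\dm\gamma$ lies in $\bP$ or in $\DR$. So it cannot meet $\Delta_{ub}$, a contradiction.
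\end{proof}

Call two frames \emph{adjacent} if their basic relations differ on at most one unordered pair of variables.

\begin{lemma}\label{lem:connected}
Any two antisymmetric solutions of a network with strict labels are joined by a sequence of solutions in which consecutive members are adjacent.
\end{lemma}
\begin{proof}
Let $\sigma,\sigma'$ be the two frames. Their intersection $\tau$ is a frame. On each pair it agrees with $\sigma$ or $\sigma'$, unless one of them gives a relation in $\PP$ and the other a relation in $\PP^{-1}$. In that case $\tau$ gives $\PO$, which the strict label must contain. So $\tau$ is a solution, and it suffices to join $\sigma$ to $\tau$.

Let $h(u)=|\dn u|$ in $\sigma$. Arrange the off-diagonal facts of $\sigma$ in groups. First come the facts $u\le v$ and $u\ll v$ for each pair $u<v$, in increasing order of $h(v)-h(u)$. Then come the $\fO$- and $\fC$-facts for each $\{u,v\}$, in increasing order of $h(u)+h(v)$. In every implication of (F1)--(F3), an off-diagonal conclusion lies in a group no earlier than any off-diagonal premise.

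Process the groups in order, deleting the facts that are not in $\tau$. Each intermediate structure is a frame. Indeed, suppose all premises of an implication are present. If they all lie in $\tau$, so does the conclusion. Otherwise some premise is in an unprocessed group, so the conclusion has not been deleted.

Each step changes at most one pair. That pair passes from its relation in $\sigma$ to its relation in $\tau$ either directly or through $\PO$. The latter happens only when it passes from $\PP^{\pm1}$ to $\DR$, and then its label contains $\PO$.
\end{proof}

\begin{proposition}\label{prop:cubic}
In an all-different network $\Gamma$ with strict labels, $(aR_{ab}b)$ is redundant iff $Q_{ab}\subseteq R_{ab}$. Deleting all such constraints gives a prime subnetwork.
\end{proposition}
\begin{proof}
Let $\Gamma_0$ consist of the constraints with $Q_{ab}\not\subseteq R_{ab}$. For such a constraint, replace $\Delta_{ab}$ by $Q_{ab}$ in the a-closure, and apply Lemma~\ref{lem:feasible} to some $\gamma\in Q_{ab}\setminus R_{ab}$. The resulting solution violates this constraint of $\Gamma$ and no other. So no member of $\Gamma_0$ is redundant in $\Gamma$. It remains to show that $\Gamma_0$ entails $\Gamma$.

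Suppose a solution $\sigma$ of $\Gamma_0$ violates the constraint of $\Gamma$ on $\{s,t\}$. Delete all facts $u\le v$ between distinct equivalent variables, except those between $s$ and $t$. The result is a frame in which the affected pairs have changed from $\EQ$ to $\PO$. Every off-diagonal label containing $\EQ$ contains $\PO$, so this frame still satisfies $\Gamma_0$ and violates $\Gamma$. It is adjacent to an antisymmetric solution of $\Gamma_0$, obtained by treating $\{s,t\}$ in the same way. The same operation shows that $\Gamma$ has an antisymmetric solution.

By Lemma~\ref{lem:connected}, there are adjacent solutions $\tau,\tau'$ of $\Gamma_0$ such that $\tau'$ satisfies $\Gamma$ and $\tau$ does not. Let them differ on $\{a,b\}$, so that $\tau_{ab}\notin R_{ab}$. For every $w\ne a,b$,
\[
\tau_{ab}\in\tau_{aw}\dm\tau_{wb}=\tau'_{aw}\dm\tau'_{wb}\subseteq\Delta_{aw}\dm\Delta_{wb}.
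\]
Hence $\tau_{ab}\in Q_{ab}\setminus R_{ab}$, and the violated constraint belongs to $\Gamma_0$. This is a contradiction.
\end{proof}

We can now state the first main result. The \emph{combinatorial $k$-clique hypothesis} asserts that no combinatorial algorithm detects $k$-cliques in $O(n^{k-\varepsilon})$ time for any $\varepsilon>0$ \cite{ABV18,ASW26}. As usual, ``combinatorial'' is an informal term that excludes algebraic methods such as fast matrix multiplication.

\begin{theorem}\label{thm:time}
Let $\cS$ be a tractable subalgebra of RCC5 or RCC8 containing the basic relations, and let $e=e(\cS)$. For all-different networks over $\cS$ on $n$ variables:
\begin{enumerate}
\item All redundant constraints and a prime subnetwork can be found in $O(n^e)$ time.
\item An $O(n^c)$ algorithm, $c\ge2$, for either task or for deciding reducibility gives an $O(n^c)$ algorithm for detecting $e$-cliques. Under the combinatorial $e$-clique hypothesis, no combinatorial algorithm achieves $c<e$.
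\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Propositions~\ref{prop:li}, \ref{prop:quartic} and~\ref{prop:cubic}, since all $Q_{ab}$ can be computed in cubic time. For part 2, either task decides reducibility. The encodings of Propositions~\ref{prop:3}, \ref{prop:4}, \ref{prop:5A} and~\ref{prop:5B} are written down directly in $O(n^2)$ time.
\end{proof}

\section{An Unconditional Bound for Propagation Rules}

Path-consistency and its relatives start from the given constraints and derive further facts until nothing changes. In this section we formalise such algorithms, and prove that $e(\cS)$ is optimal for them without any hypothesis.

\begin{definition}
A \emph{propagation program} is a finite set of propositional rules $p_1\wedge\dots\wedge p_j\to q$ with $0\le j\le2$, together with designated input atoms and a goal atom. Its \emph{size} is the number of rules. It \emph{accepts} a set of input atoms if the goal is derivable from them. For networks over $\cS$ on $n$ variables, there is one input atom for each possible constraint.
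\end{definition}

The program may depend arbitrarily on $n$, use any auxiliary atoms, and contain cycles. Longer rules can be split at a cost linear in their length. The model includes monotone circuits, and it includes Datalog programs with $d$ variables per rule, which have size $O(n^d)$ after grounding.

The next lemma is the approximation argument of Razborov \cite{Raz85} and of Alon and Boppana \cite{AB87}. Such arguments are known to apply to circuits with cycles \cite{NM95}. We include a proof in the form that we need.

\begin{lemma}\label{lem:clique}
Fix $k\ge3$. Suppose a propagation program has the possible edges between $k$ parts of size $n$ as its inputs, and accepts exactly the graphs with a $k$-clique. Then it has $\Omega(n^k/\log^{2k-2}n)$ rules with two premises.
\end{lemma}
\begin{proof}
In our application only the total size matters, but the count of two-premise rules costs nothing more. We may assume that there are at most $n^k$ such rules. By short-cutting chains of the other rules, we may keep only the inputs, the goal, and the atoms of two-premise rules. So there are $O(n^k)$ atoms.

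Call a vertex set \emph{small} if it has fewer than $k$ elements. Let $r=\lceil C\log n\rceil$, where $C$ is a large constant depending on $k$. A \emph{sunflower with kernel $W$} consists of $r$ distinct sets whose pairwise intersections all equal $W$.

For each atom $q$ we build a family $\mathcal F_q$ of small sets, closed under small supersets. Initially an input edge has its small supersets, and the other families are empty. Apply the following operations until nothing changes.
\begin{enumerate}
\item For a rule with conclusion $q$, add to $\mathcal F_q$ all small sets that lie in the families of all its premises.
\item If $\mathcal F_q$ contains a sunflower with kernel $W\notin\mathcal F_q$, add $W$ and its small supersets.
\end{enumerate}
Operation 2 is used $O(n^{2k-1})$ times.

We first show that the goal has an empty family. Colour the vertices independently and uniformly with $k-1$ colours, and join vertices of different parts when their colours differ. This graph has no $k$-clique. Call a set \emph{rainbow} if its colours are distinct, and consider the invariant: if $\mathcal F_q$ has a rainbow member, then $q$ is derivable from this graph.

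The invariant holds initially, and operation 1 preserves it. Operation 2 can break it only if $W$ is rainbow and no member of the sunflower is. Given any rainbow colouring of $W$, the members are rainbow independently, each with probability at least $\theta=(k-1)^{-(k-1)}$. So the invariant fails with probability $O(n^{2k-1})(1-\theta)^r<\theta$. Any small set is rainbow with probability at least $\theta$. If the goal's family were nonempty, some graph without a $k$-clique would therefore be accepted.

Now choose a set $Z$ with one vertex in each part, and take the clique on $Z$ as input. Call $q$ \emph{covered} if some member of $\mathcal F_q$ lies in $Z$. The edges of the clique are covered. The goal is derivable from them but is not covered. So some rule has covered premises and an uncovered conclusion.

For each premise, choose a minimal member of its family inside $Z$. The union of these sets is not small, by operation 1. Hence the rule has two premises, and the union is $Z$.

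By operation 2, the minimal members of a family contain no sunflower. The Erd\H os--Rado lemma \cite{ER60} says that any family of more than $j!(r-1)^j$ sets of size $j$ contains one. So each family has $O(r^{k-1})$ minimal members, and each rule accounts for $O(r^{2k-2})$ of the $n^k$ sets $Z$.
\end{proof}

\begin{theorem}\label{thm:rules}
Let $\cS$ be a tractable subalgebra of RCC5 or RCC8 containing the basic relations, and let $e=e(\cS)$. Consider propagation programs that accept an all-different network over $\cS$ on $n$ variables iff it is reducible. Every such program has size
\[
\Omega\bigl(n^{e}/\log^{2e-2}n\bigr).
\]
There is such a program of size $O(n^e)$ if $e\in\{3,5\}$, and of size $O(n^4\log n)$ if $e=4$.
\end{theorem}
\begin{proof}
Take an $e$-clique encoding with parts of size $\Theta(n)$, padded with unconstrained variables. Add its fixed constraints as rules without premises, and rename the constraint of each edge as that edge. The program now detects $e$-cliques, and Lemma~\ref{lem:clique} gives the lower bound.

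For the upper bounds, path-consistency is a program of size $O(n^3)$ on the atoms ``$\alpha$ is excluded on $(u,v)$''. For $e=5$, use a separate copy for each $\Gamma^\gamma$, as $a,b,\gamma$ vary. Derive the goal if $(aRb)$ is present and the copies for all $\gamma\notin R$ reach an empty label. For $e=3$, use one copy, derive the exclusions from each $Q_{ab}$, and test $Q_{ab}\subseteq R_{ab}$. This is correct by Propositions~\ref{prop:li} and~\ref{prop:cubic}.

For $e=4$ we follow the proof of Proposition~\ref{prop:quartic}. The conditions on labels that define arcs, the matrices $D_0,K_0,B_0$, the growth of $L,U$, and conflicts all fail for the universal relation. Off the diagonal, each is therefore a disjunction of input atoms. The order $\le$ needs $O(n^3)$ rules. For each $a,b,\gamma$, the sets $L,U$ and the conflict test need $O(n^2)$ rules.

Evaluate \eqref{eq:matrices} and \eqref{eq:rank} over the Boolean semiring. Then adding $\lambda\mu^\top$ to $\Pi$, or inserting the label of one pair into $D_0,K_0,B_0$, costs $O(n^2)$ rules.

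Only the removal of the label on $\{a,b\}$ used subtraction. To avoid it, put the pairs of variables at the leaves of a balanced binary tree. At each node keep the matrices for the fixed $\Pi$, using only the diagonal and the labels of the pairs \emph{outside} its subtree. The root needs $O(n^3)$ rules. A child's matrices are obtained from its parent's by inserting the pairs of its sibling one at a time. There are $O(n^2\log n)$ insertions in all, and the leaf $\{a,b\}$ holds the matrices we need.

Finally, derive the goal if $(aRb)$ is present and every $\gamma\notin R$ gives a conflict. If the constraint is an arc from $a$ to $b$, require also some $w\ne a,b$ with $a\le w\le b$. The total size is $O(n^4\log n)$.
\end{proof}

\section{Related Works}

The closest work is that of Li et al.\ \cite{Li15}. We take from it the problem, the all-different condition, the test based on $Q_{ab}$, and the lists of distributive subalgebras. It proves co-NP-completeness of redundancy for the full calculi, but gives no lower bounds within polynomial time. Sioutis, Li and Condotta \cite{SLC15} speed up the computation by working on a triangulation of the constraint graph. Their method is aimed at sparse networks, whereas our hard networks are dense. Lagerkvist, Groven and Eriksson \cite{LGE26} study how many constraints a prime network can have. We know of no earlier lower bound above cubic for redundancy over a tractable fragment of RCC5 or RCC8.

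Proposition~\ref{prop:3} is the familiar link between transitive reduction and Boolean matrix multiplication \cite{AGU72}. On a single 4-clique, the type (I) network of Proposition~\ref{prop:4} is essentially van Beek's four-variable obstruction to minimality in the point algebra \cite{vB92}, which Li et al.\ adapted to $\mathcal H_5$. Lemma~\ref{lem:frame} is a variant of the standard small models behind the propositional encodings of RCC8 \cite{RN99}. Maintaining counts under rank-one changes is an idea from dynamic transitive closure \cite{KS02}.

Clique detection is a common source of conditional lower bounds, for example for context-free parsing \cite{ABV18}. Recent combinatorial clique algorithms save only a subpolynomial factor \cite{CLW26}. Fast matrix multiplication does give polynomial savings \cite{NP85}, and our results do not exclude similar algebraic savings for redundancy. By Theorem~\ref{thm:time}, any such saving carries over to cliques. For instance, a cubic algorithm for $\mathcal H_5$ would detect 5-cliques in cubic time.

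\section{Conclusion}

We have assigned an exponent to the redundancy problem for all-different networks over every tractable subalgebra of RCC5 and RCC8 that contains the basic relations. Table~\ref{tab:summary} summarises the results. Each exponent is attained by an algorithm. It is optimal for propagation programs unconditionally, and for combinatorial algorithms under the corresponding clique hypothesis.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Tractable subalgebra & Bound in \cite{Li15} & Exponent\\\hline
distributive & $O(n^3)$ & 3\\
not distributive, no switch, without $\bP$ (RCC8 only) & $O(n^5)$ & 3\\
not distributive, no switch, with $\bP$ & $O(n^5)$ & 4\\
with a switch, including $\mathcal H_5,\widehat{\mathcal H}_8,\mathcal C_8,\mathcal Q_8$ & $O(n^5)$ & 5
\end{tabular}
\caption{The cost of finding redundant constraints in all-different networks.}\label{tab:summary}
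\end{table}

The lower bounds also apply when arbitrary networks are allowed as input. The cubic and quartic algorithms do use the all-different condition, and we have not determined whether it can be dropped. It would also be interesting to know whether the problems of exponent four and five reduce back to clique detection.

\end{document}
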